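\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hG}{\hat{G}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Graph Editing with Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

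\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for the disjoint union of cliques closest to a given graph. It admits efficient edge-private approximation algorithms with additive error $\tO(n)$. We ask which other classes of graphs can take the place of unions of cliques, and we show that the answer is governed by counting. We give one polynomial-time private algorithm whose output preserves the edit distance to every member of every hereditary class with $2^{O(n)}n^{dn}$ graphs on $n$ vertices, up to a factor $1\pm\eta$ and an additive error $\tO(n^{2-1/d})$. If one-way functions exist, the exponent $2-1/d$ is optimal for every real $d\ge1$, although error $O(n\log n)$ is always achievable in exponential time.
\end{abstract}

\section{Introduction}

Many problems in unsupervised learning ask for the structured graph that best explains a collection of pairwise observations. In the \emph{editing problem} for a graph class $\cC$, the input is a graph $G$ on $[n]$. The goal is to find $H\in\cC$ on the same vertices that minimizes $\dist(G,H)$, the number of pairs on which $G$ and $H$ differ. When $\cC$ consists of the disjoint unions of cliques, this is correlation clustering~\cite{BBC04}. Unions of bicliques model biclustering, unit interval graphs model seriation, and cographs model hierarchies. All of these classes are \emph{hereditary}: they are closed under isomorphism and under taking induced subgraphs.

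When the observations are sensitive, one requires \emph{differential privacy (DP)}~\cite{DMNS06}: changing one pair should have little effect on the distribution of the output. Bun, Eli\'a\v{s} and Kulkarni~\cite{BEK21} initiated the study of private correlation clustering. They noted that the exponential mechanism~\cite{MT07} has additive error $O(n\log n)$ and asked for an efficient algorithm that matches it. Cohen-Addad, Fan, Lattanzi, Mitrovi\'c, Norouzi-Fard, Parotsidis and Tarnawski~\cite{CFL22} came within logarithmic factors, with a solution of cost $O(\OPT)+O(n\log^2n\log(1/\delta)/\eps^2)$. They also proved that additive error $\Omega(n)$ is necessary.

Their theorem is notable even when $\OPT=0$. It then says that an efficient algorithm can publish all but $\tO(n)$ entries of the adjacency matrix of a union of cliques while protecting every entry. Their proof depends on cliques throughout: it keeps the edges whose endpoints have similar neighborhoods, and shows that the surviving components are unlikely to have bridges. The exponential mechanism, in contrast, only uses that the class has few members. This suggests the following question.
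\begin{quote}
\emph{Is it the structure of unions of cliques, or merely their number, that allows them to be released efficiently and privately?}
\end{quote}

\paragraph{Our Results and Technical Overview.}
We show that their number suffices, and that no larger growth exponent would. Let $\cC_n$ be the set of graphs of $\cC$ with vertex set $[n]$. For a real $d\ge1$, we say that $\cC$ has \emph{growth exponent $d$} if there is a constant $C\ge1$ such that $|\cC_n|\le(Cn)^{dn}$ for all $n$. The notation $\tO$ hides factors polynomial in $\log n$ and $\log(1/\delta)$, and constants that depend on $C$ and $d$.

\begin{theorem}\label{thm:main}
For $\eps\in(0,1]$ and $\delta\in(0,\frac12)$ there is a polynomial-time $(\eps,\delta)$-DP algorithm that, given any graph $G$, outputs a graph $\hG$ for which the following holds with probability at least $1-n^{-2}$. For every hereditary class $\cC$ of growth exponent $d$, every $H\in\cC_n$ and every $\eta\in(0,1]$,
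\[
 |\dist(\hG,H)-\dist(G,H)|\le\eta\cdot\dist(G,H)+\tO\left(\frac{n^{2-1/d}}{\eta\eps}\right).
\]
\end{theorem}

The algorithm is not told the class. If $G\in\cC$, taking $H=G$ shows that $\hG$ is wrong on only $\tO(n^{2-1/d}/\eps)$ pairs. For an arbitrary $G$, we may run any non-private $\alpha$-approximation for editing to $\cC$ on $\hG$. Applying the theorem to its output and to an optimal solution, and rescaling $\eta$, bounds the cost on $G$ by
\[
 (1+\eta)\alpha\cdot\OPT+\tO\big(\alpha n^{2-1/d}/(\eta\eps)\big).
\]
Every class named above has growth exponent $1$, as does every class of bounded twin-width~\cite{BGK21}. For all of them the additive error is nearly linear.

The exponential mechanism has additive error $O(n\log n/\eps)$ for every fixed $d$. One might therefore suspect that the exponent $2-1/d$ is a weakness of our method. In fact it is inherent to efficient algorithms, even if they may output graphs outside $\cC$.

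\begin{theorem}\label{thm:lower}
Assume that there is a one-way function secure against polynomial-size circuits. For every $d\ge1$ and $\kappa\in(0,1)$ there is a hereditary class $\cC$ of growth exponent $d$ with the following property. For every polynomial-time $(1,0.1)$-DP algorithm $\cA$ and all large $n$, some $G\in\cC_n$ has $\E\dist(G,\cA(G))\ge n^{2-1/d-\kappa}$.
\end{theorem}

Under this assumption, then, the growth exponent of correlation clustering is the only one that guarantees nearly linear error in polynomial time.

We derive Theorem~\ref{thm:main} from a guarantee about individual graphs. Let $\Gamma(H)$ be the factorization norm of the $\pm1$ adjacency pattern of $H$. Let $\|\cdot\|_*$ be the dual norm, a semidefinite relaxation of the cut norm. Both are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:gamma}
With probability at least $1-n^{-2}$, the output of the same algorithm satisfies, for every graph $H$ on $[n]$ and every $\eta\in(0,1]$,
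\begin{align}
 \|G-\hG\|_*&\le\tO\left(\sqrt{\frac{n\cdot\dist(G,H)}{\eps}}+\frac{n\,\Gamma(H)}{\eps}\right),\label{eq:cut}\\
 |\dist(\hG,H)-\dist(G,H)|&\le\eta\cdot\dist(G,H)+\tO\left(\frac{n\,\Gamma(H)^2}{\eta\eps}\right).\label{eq:edit}
\end{align}
\end{theorem}

Both terms of~\eqref{eq:cut}, and the term $n\Gamma(H)^2/\eps$ of~\eqref{eq:edit}, are unconditionally optimal up to logarithmic factors (Theorem~\ref{thm:it}). Theorem~\ref{thm:gamma} also has consequences that do not follow from counting.
\begin{itemize}
\item \emph{Cuts.} The value of any cut differs between $G$ and $\hG$ by at most $\|G-\hG\|_*$. Interval graphs, permutation graphs and the members of any hereditary class of growth exponent $1$ have polylogarithmic $\Gamma$. All their cuts are therefore released with \emph{purely additive} error $\tO(n/\eps)$, however dense they are.
\item \emph{Rankings.} A tournament can be encoded as a graph, and transitive tournaments have $\Gamma=O(\log n)$. Running the approximation scheme of~\cite{KS07} on $\hG$ gives a ranking with $(1+\eta)\OPT+\tO(n/(\eta\eps))$ backward arcs, while protecting each comparison.
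\end{itemize}

Our algorithm (Section~\ref{sec:algorithm}) maintains a public matrix $W$ of edge probabilities. In each round it privately samples a rank-one matrix correlated with the error $G-W$ and adds it to the log-odds of $W$. Each round consumes privacy, so the task is to finish in few rounds. The key observation is that if $G$ is close to a graph of small $\Gamma$, then its error correlates with a rank-one matrix \emph{in proportion to the number of remaining mistakes}. The logistic update makes the variance of a round proportional to the same quantity. The mistakes therefore decay geometrically, and on a graph with $\Gamma(G)=\Gamma$ we need only $\tO(\Gamma^2)$ rounds. Privacy is proved in Section~\ref{sec:privacy} and accuracy in Section~\ref{sec:approx}, where we also show that growth exponent $d$ forces $\Gamma^2=\tO(n^{1-1/d})$.

For the lower bound (Section~\ref{sec:lower}) we fit a whole pseudorandom family of graphs of density almost $n^{-1/d}$ into a class of growth exponent $d$. A private algorithm cannot reproduce a truly random graph, and an efficient one cannot tell the difference.

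\paragraph{Discussion of Recent Work.}
The closest technique is the private mirror descent of Eli\'a\v{s}, Kapralov, Kulkarni and Lee~\cite{EKKL20}, which releases the cuts of an $m$-edge graph with additive error $\tO(\sqrt{mn/\eps})$. This corresponds to~\eqref{eq:cut} with $H$ empty, and is of order $n^{3/2}$ on dense graphs. Our way of sampling a direction, as a Gaussian whose covariance solves a log-determinant-regularized semidefinite program, is theirs.

Recently Eli\'a\v{s} et al.~\cite{EKK26} released all cuts within a factor $1\pm\eta$ and additive error $\tO(n/(\eta\eps))$. Liu and Meng~\cite{LM26} sharpened this to the optimal $O(n\log n/(\eta\eps))$; like them, we use one Gaussian sample per round and bound moments of the privacy loss. For a cut of value $\Theta(n^2)$, these guarantees allow error $n^{3/2}$ for every choice of $\eta$. To obtain ratio $1.387$ with additive error $\tO(n)$ for correlation clustering, \cite{EKK26} first run the algorithm of~\cite{CFL22} and then release the set of disagreements. The first step is specific to cliques. Theorem~\ref{thm:main} recovers their transfer of approximation ratios and extends it to every hereditary class of growth exponent $1$. We know of no earlier result on efficient private editing to general hereditary classes.

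The other ingredients also have precedents. The update is that of logistic boosting~\cite{CSS02}. The duality between factorization norms and correlation with rank-one matrices goes back to Linial and Shraibman~\cite{LS09}. For classes with at most $n!\,2^{O(n)}$ members, Bonnet, Duron, Sylvester and Zamaraev~\cite{BDSZ24} showed that counting yields vertex orders in which neighborhoods consist of few intervals, using the spanning paths of Welzl~\cite{Wel88}. Section~\ref{sec:structure} follows this route for general $d$. Our hard class is a pseudorandom version of the construction of Hatami and Hatami~\cite{HH22}, with the count sharpened to obtain the exact exponent. Cryptographic barriers to private data release originate with Dwork et al.~\cite{DNR09}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph notation.}
Let $V=[n]$ with $n\ge3$, and let $P=\{(u,v):1\le u<v\le n\}$. We identify a graph with its indicator vector in $\{0,1\}^P$, so that $\dist(G,H)=\|G-H\|_1$. A tournament is encoded by setting $G_{uv}=1$ when its arc points from $u$ to $v$. We write $N(v)$ for the open neighborhood of $v$.

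\paragraph{Differential privacy.}
Two graphs on $V$ are \emph{adjacent} if their distance is $1$.

\begin{definition}
A randomized algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(G)\in S]\le e^\eps\Pr[\cA(G')\in S]+\delta$ for all adjacent $G,G'$ and all sets $S$ of outputs.
\end{definition}

Privacy is always required on all graphs, and not only on the members of a class. We use the following standard facts.

\begin{fact}[\cite{MT07,DR14}]\label{fact:dp}
Privacy is preserved by post-processing, and the parameters $(\eps,\delta)$ add up under adaptive composition. For inputs at distance $k$, the defining inequality holds with parameters $(k\eps,ke^{k\eps}\delta)$. Given $J$ candidates whose scores change by at most $1$ between adjacent inputs, the exponential mechanism is $(\eps,0)$-DP and, with probability at least $1-\beta$, selects a candidate with score within $\frac2\eps\ln\frac J\beta$ of the minimum.
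\end{fact}

\paragraph{Factorization norms.}
For $M\in\R^P$, let $\gamma_2(M)$ be the minimum of $\max_u\|x_u\|_2\cdot\max_v\|y_v\|_2$ over all families of vectors with $M_{uv}=\ip{x_u}{y_v}$ for $(u,v)\in P$. Direct sums show that $\gamma_2$ is a norm, and tensor products show that it is submultiplicative under entrywise products. For a graph $H$ define
\[
 \Gamma(H)=\gamma_2(2H-\mathbf 1)\le2\gamma_2(H)+1.
\]
We always have $1\le\Gamma(H)\le\sqrt n$; for the upper bound, let the $y_v$ be the standard basis. For $R\in\R^P$ define
\[
 \|R\|_*=\max\sum_{(u,v)\in P}R_{uv}\ip{x_u}{y_v},
\]
where the maximum is over unit vectors or, equivalently, over vectors of norm at most $1$. Then
\begin{equation}\label{eq:dual}
 |\ip RM|\le\|R\|_*\,\gamma_2(M)\qquad\text{and}\qquad\|R\|_*\le\|R\|_1.
\end{equation}
The indicator of a cut has the form $(1-x_ux_v)/2$ with $x\in\{\pm1\}^n$, and so has $\gamma_2\le1$. Thus $\|G-\hG\|_*$ bounds the error of every cut.

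\begin{fact}[Grothendieck's inequality; see \cite{AN06}]\label{fact:groth}
$\|R\|_*\le2\max_{x,y\in\{\pm1\}^n}\sum_{(u,v)\in P}R_{uv}x_uy_v$.
\end{fact}

\section{Private Algorithm for Graph Editing}\label{sec:algorithm}

The main subroutine is Algorithm~\ref{alg:boost}. It uses the following parameters.
\begin{itemize}
\item $\eps\in(0,1]$ and $\delta\in(0,\frac12)$ are the privacy parameters, and $L=\ln(1/\delta)$.
\item $K\ge1$ bounds $\Gamma(H)$ for the graphs $H$ with which the subroutine competes.
\item $\theta=1/(8K)$ is the step size.
\item $2T$ is the number of rounds, where $T=\lceil16K^2b^2\rceil$ and $b=2\ln n$.
\item $\lambda=1+(4L+2\sqrt{2TL})/\eps$ is the weight of the regularizer. Note that $\lambda=\tO(K/\eps)$ and $\theta\lambda\ge b\sqrt{2L}\ge1$.
\end{itemize}

\begin{definition}[Regularized witness]\label{def:witness}
Let $\cZ$ be the set of positive semidefinite $2n\times2n$ matrices with unit diagonal. For $R\in\R^P$ and a $2n\times2n$ matrix $Z$, write $\ip RZ=\sum_{(u,v)\in P}R_{uv}Z_{u,n+v}$, so that $\|R\|_*=\max_{Z\in\cZ}\ip RZ$. Let $Z(R)$ be the maximizer of $\ip RZ+\lambda\ln\det Z$ over $\cZ$. It is unique and positive definite.
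\end{definition}

\begin{algorithm2e}[h]
\Input{a graph $G$; parameters $K$, $\eps$, $\delta$}
Set $X^0=0\in\R^P$.\;
\For{$t=0,\dots,2T-1$}{
 Let $W^t_{uv}=1/(1+\exp(-X^t_{uv}))$ for all $(u,v)\in P$.\;
 Sample $g^t\in\R^{2n}$ from $\cN(0,Z(G-W^t))$.\label{line:sample}\;
 Let $X^{t+1}_{uv}$ be the point of $[-\ln n,\ln n]$ nearest to $X^t_{uv}+\theta g^t_ug^t_{n+v}$, for all $(u,v)\in P$.\;
}
Let $W=\frac1T\sum_{t=T}^{2T-1}W^t$. Output a graph that contains each pair $(u,v)$ independently with probability $W_{uv}$.\;
\caption{Private boosting of a graph}\label{alg:boost}
\end{algorithm2e}

\paragraph{The full algorithm.}
For each $K\in\{1,2,4,\dots\}$ with $K<2\sqrt n$, run Algorithm~\ref{alg:boost} independently $\lceil3\log_2n\rceil$ times. There are $J=O(\log^2n)$ runs in total, and each is given privacy parameters $(\eps/(2J),\delta/J)$. Select one of the resulting graphs $\hG$ by the exponential mechanism, with score $\|G-\hG\|_*$ and privacy parameter $\eps/2$.

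\paragraph{Running time.}
The first-order optimality condition for $Z=Z(R)$ is
\begin{equation}\label{eq:foc}
 \ip R{Y-Z}+\lambda\tr(Z^{-1}Y)\le2n\lambda\qquad\text{for all }Y\in\cZ.
\end{equation}
For $R\in[-1,1]^P$, taking $Y=I$ gives $\tr Z^{-1}\le2n+n^2$, so $Z$ is polynomially well conditioned. The objective is $\lambda/(2n)^2$-strongly concave on $\cZ$. Standard convex optimization therefore lets us implement Line~\ref{line:sample} and the final selection within total variation distance $\beta$, in time polynomial in $n$, $\log\lambda$ and $\log(1/\beta)$. Such errors are absorbed by halving $\delta$ and by the slack in the failure probability, so we analyze exact computation below.

\section{Analysis of Privacy}\label{sec:privacy}

Algorithm~\ref{alg:boost} reads $G$ only in Line~\ref{line:sample}. Following~\cite{EKKL20}, we first show that the covariance used there is stable, and then compare the resulting Gaussians.

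\begin{lemma}\label{lem:stable}
Suppose that $\|R-R'\|_1\le1$, and let $Z=Z(R)$ and $Z'=Z(R')$. Then the matrix $E=Z'^{-1/2}ZZ'^{-1/2}-I$ satisfies $\|E\|_F\le1/(\lambda-1)$.
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_{2n}>-1$ be the eigenvalues of $E$, and let $\zeta=\|E\|_F$. Apply~\eqref{eq:foc} to $R$ with $Y=Z'$ and to $R'$ with $Y=Z$. The sum of the two inequalities is
\[
 \lambda\big(\tr(Z^{-1}Z')+\tr(Z'^{-1}Z)-4n\big)\le\ip{R-R'}{Z-Z'}.
\]
The left side equals $\lambda\sum_ix_i^2/(1+x_i)$, which is at least $\lambda\zeta^2/(1+\zeta)$. On the right, $Z-Z'=Z'^{1/2}EZ'^{1/2}$, and the columns of $Z'^{1/2}$ are unit vectors. Every entry of $Z-Z'$ thus has absolute value at most $\zeta$. Hence $\lambda\zeta^2/(1+\zeta)\le\zeta$, which gives the lemma.
\end{proof}

\begin{lemma}\label{lem:moment}
In the setting of Lemma~\ref{lem:stable}, let $f$ and $f'$ be the densities of $\cN(0,Z)$ and $\cN(0,Z')$. If $1\le\tau\le(\lambda-1)/2$, then $\E_{g\sim f}[(f(g)/f'(g))^\tau]\le\exp(\tau^2/(\lambda-1)^2)$.
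\end{lemma}
\begin{proof}
After a linear change of variables, $Z'=I$ and $Z$ is diagonal with entries $1+x_i$, where $|\tau x_i|\le\frac12$. Integrating each coordinate shows that the expectation is $\prod_i(1+x_i)^{-\tau/2}(1-\tau x_i)^{-1/2}$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, its logarithm is at most
\[
 \sum_i\left(-\frac\tau2(x_i-x_i^2)+\frac12(\tau x_i+\tau^2x_i^2)\right)=\frac{\tau+\tau^2}2\sum_ix_i^2\le\frac{\tau^2}{(\lambda-1)^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:boost} and the full algorithm are $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Fix adjacent $G,G'$, and let $Q$ be the ratio of the densities of $(g^0,\dots,g^{2T-1})$ under $G$ and under $G'$. The samples before round $t$ determine $W^t$, and then $G-W^t$ and $G'-W^t$ are at $\ell_1$ distance $1$. Set $\tau=2L/\eps$, which lies in $[1,(\lambda-1)/2]$. Applying Lemma~\ref{lem:moment} to each round, conditionally on the earlier ones, gives
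\[
 \E_G[Q^\tau]\le\exp\big(2T\tau^2/(\lambda-1)^2\big)\le e^L.
\]
By Markov's inequality, $\Pr_G[Q>e^\eps]\le e^{L-\tau\eps}=\delta$. The sequence of samples is therefore $(\eps,\delta)$-DP, and the output of Algorithm~\ref{alg:boost} is a post-processing of it.

The $J$ runs of the full algorithm are together $(\eps/2,\delta)$-DP. For a fixed candidate, the score has sensitivity $1$ by~\eqref{eq:dual}, so the selection adds $(\eps/2,0)$.
\end{proof}

\section{Analysis of Approximation}\label{sec:approx}

Until the end of the proof of Theorem~\ref{thm:boost}, fix the input $G$, the parameter $K$ and a graph $H$ with $\Gamma(H)\le K$. Put
\[
 D=\dist(G,H)\qquad\text{and}\qquad F=D/K+3n\lambda.
\]
We will show that Algorithm~\ref{alg:boost} has expected error $O(F)$. The graph $H$ enters only through the next lemma.

\begin{lemma}\label{lem:weak}
Every $W\in[0,1]^P$ satisfies $\|G-W\|_1\le2D+K\|G-W\|_*$.
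\end{lemma}
\begin{proof}
The product $(G_{uv}-W_{uv})(2H_{uv}-1)$ equals $|G_{uv}-W_{uv}|$ on the pairs where $G$ and $H$ agree, and its negative on the other $D$ pairs. Hence $\ip{G-W}{2H-\mathbf 1}\ge\|G-W\|_1-2D$. Now apply~\eqref{eq:dual}.
\end{proof}

Let $s=2G-\mathbf 1$ and $R^t=G-W^t$. We measure progress by the logistic loss
\[
 \Phi_t=\sum_{(u,v)\in P}\ln\big(1+\exp(-s_{uv}X^t_{uv})\big)=-\sum_{(u,v)\in P}\ln\big(1-|R^t_{uv}|\big).
\]
Since $|X^t_{uv}|\le\ln n$, we have $|R^t_{uv}|\le n/(n+1)$. The function $-\ln(1-\rho)/\rho$ is increasing, and its value at $\rho=n/(n+1)$ is $(1+1/n)\ln(n+1)\le b$. Therefore
\begin{equation}\label{eq:loss}
 0\le\Phi_t\le b\|R^t\|_1\le b\big(2D+K\|R^t\|_*\big).
\end{equation}

\begin{fact}\label{fact:mgf}
Let $g,g'$ be jointly Gaussian with mean $0$, variance $1$ and correlation $z$. If $|a|\le\frac18$, then $\E e^{agg'}\le1+az+3a^2$.
\end{fact}
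\begin{proof}
We can write $gg'=\frac12((1+z)A^2-(1-z)B^2)$ with $A,B$ independent standard Gaussians. The expectation is thus $(1-y)^{-1/2}$ for $y=2az+a^2(1-z^2)$. We have $|y|\le2|a|\le\frac14$, and so $(1-y)^{-1/2}\le1+y/2+y^2/2\le1+az+a^2/2+2a^2$.
\end{proof}

\begin{lemma}\label{lem:step}
For every round $t$, $\ \E[\Phi_{t+1}\mid X^t]\le\Phi_t-\frac\theta2\|R^t\|_*+\theta F$.
\end{lemma}
\begin{proof}
Write $R=R^t$, $Z=Z(R)$ and $g=g^t$. Consider a pair $(u,v)$ and let $\rho=|R_{uv}|$, so that $R_{uv}=s_{uv}\rho$. Let $y=\theta s_{uv}g_ug_{n+v}$. Before the truncation to $[-\ln n,\ln n]$, the update changes the loss of this pair by
\[
 \ln(1-\rho+\rho e^{-y})\le\rho(e^{-y}-1).
\]
By Fact~\ref{fact:mgf}, the expectation of the right side is at most $-\theta R_{uv}Z_{u,n+v}+3\theta^2|R_{uv}|$.

Truncation raises the loss of a pair only if it lowers $s_{uv}X_{uv}$ to $\ln n$, and in that case the new loss is at most $1/n$. Its total effect is thus at most $n/2\le\theta n\lambda$. Summing over the pairs,
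\[
 \E[\Phi_{t+1}\mid X^t]-\Phi_t\le-\theta\ip RZ+3\theta^2\|R\|_1+\theta n\lambda.
\]
Since $\tr(Z^{-1}Y)\ge0$ for $Y\in\cZ$, condition~\eqref{eq:foc} implies $\ip RZ\ge\|R\|_*-2n\lambda$. Lemma~\ref{lem:weak} and $\theta=1/(8K)$ give $3\theta\|R\|_1\le D/K+\frac12\|R\|_*$. Substituting these two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:boost}
For every graph $H$ with $\Gamma(H)\le K$, the output $\hG$ of Algorithm~\ref{alg:boost} satisfies
\[
 \E\|G-\hG\|_*=O\left(\frac{\dist(G,H)}K+\frac n\eps\Big(K\log n\sqrt{\log(1/\delta)}+\log(1/\delta)\Big)\right).
\]
\end{theorem}
\begin{proof}
It suffices to prove the bound $O(F)$. Let $\phi_t=\E\Phi_t$ and $r_t=\E\|R^t\|_*$.

\emph{The first $T$ rounds reduce the loss geometrically.} By~\eqref{eq:loss}, $r_t\ge\phi_t/(bK)-2F$. Lemma~\ref{lem:step} then gives
\[
 \phi_{t+1}\le(1-q)\phi_t+2\theta F,\qquad\text{where }q=\frac\theta{2bK}=\frac1{16K^2b}.
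\]
Since $\phi_0\le n^2$ and $qT\ge2\ln n$, we get $\phi_T\le1+4bKF\le5bKF$.

\emph{The last $T$ rounds are accurate on average.} Sum Lemma~\ref{lem:step} over $T\le t<2T$, and use $\phi_{2T}\ge0$, $\theta T\ge2Kb^2$ and $b\ge2$. This yields
\[
 \E\|G-W\|_*\le\frac1T\sum_{t=T}^{2T-1}r_t\le2F+\frac{2\phi_T}{\theta T}\le5F.
\]

\emph{Rounding costs little.} Condition on $W$. The coordinates of $\xi=\hG-W$ are independent, centered and bounded by $1$. Their variances are $W_{uv}(1-W_{uv})\le|G_{uv}-W_{uv}|$. Since $e^a\le1+a+a^2$ for $|a|\le1$, all $x,y\in\{\pm1\}^n$ satisfy
\[
 \E\exp\Big(\frac1K\sum_{(u,v)\in P}\xi_{uv}x_uy_v\Big)\le\exp\big(\|G-W\|_1/K^2\big).
\]
Sum this over the $4^n$ choices of $(x,y)$. Jensen's inequality, Fact~\ref{fact:groth} and Lemma~\ref{lem:weak} then give
\[
 \tfrac12\,\E\big[\|\xi\|_*\mid W\big]\le Kn\ln4+\|G-W\|_1/K\le2Kn+2D/K+\|G-W\|_*.
\]
As $K\le\lambda$, the expectation of the right side is $O(F)$. The triangle inequality completes the proof.
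\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $B(H)=\sqrt{n\dist(G,H)/\eps}+n\Gamma(H)/\eps$, and let $H^*$ minimize $B$ over all graphs. The larger of $\Gamma(H^*)$ and $\sqrt{\eps\dist(G,H^*)/n}$ lies in $[1,\sqrt n]$. Let $K$ be this number rounded up to a power of two; the full algorithm tries this value.

By Theorem~\ref{thm:boost} and Markov's inequality, each run with this $K$ has score $\tO(B(H^*))$ with probability at least $\frac12$. Some run does so except with probability $n^{-3}$. The selection loses $O(\log n/\eps)$ except with probability $n^{-3}$. Since $B(H^*)\le B(H)$, this proves~\eqref{eq:cut} for all $H$ at once, with failure probability $2n^{-3}<n^{-2}$.

For~\eqref{eq:edit}, observe that $\dist(\hG,H)-\dist(G,H)=\ip{G-\hG}{2H-\mathbf 1}$. By~\eqref{eq:dual} and~\eqref{eq:cut}, its absolute value is
\[
 \tO\Big(\sqrt{\dist(G,H)\cdot n\Gamma(H)^2/\eps}+n\Gamma(H)^2/\eps\Big).
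\]
The inequality of arithmetic and geometric means now gives~\eqref{eq:edit}.
\end{proof}

It remains to relate $\Gamma$ to the size of a class.

\begin{theorem}\label{thm:structure}
If $\cC$ is hereditary with growth exponent $d$, then every $H\in\cC_n$ has $\Gamma(H)^2=O(n^{1-1/d}\log^6n)$.
\end{theorem}

Substituting this bound into~\eqref{eq:edit}, and using Theorem~\ref{thm:privacy}, proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:structure}}\label{sec:structure}

We first show that every large set of vertices of $H$ contains two with similar neighborhoods. This is the counterpart of the agreement between vertices used in~\cite{CFL22}. Here it follows from counting, and it is needed only in the analysis.

\begin{lemma}\label{lem:twins}
Let $H\in\cC_n$ and $U,S\subseteq V$, with $U\ne\emptyset$ and $|S|=r\ge2$. Then there are distinct $u,u'\in S$ with
\[
 |(N(u)\triangle N(u'))\cap U|=O\big(|U|\,r^{-1/d}\log^2n\big).
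\]
\end{lemma}
\begin{proof}
Let $\varphi|U|$ be the minimum of the left side over distinct $u,u'\in S$. We may assume that $\varphi>0$. Draw $\lceil2\ln n/\varphi\rceil$ vertices from $U$ uniformly and independently. For fixed $u\ne u'$ in $S$, the sample misses $N(u)\triangle N(u')$ with probability at most $n^{-2}$. So there is a set $A$ of size $1\le a\le\lceil2\ln n/\varphi\rceil$ such that the sets $N(u)\cap A$, for $u\in S$, are all distinct.

Put $h=a\lceil\ln n\rceil$ and $k=a+h$, so that $k=O(\log^2n/\varphi)$. It suffices to show that $r=O(k^d)$. This is clear if $r\le2k$.

Otherwise, form a list of length $k$ consisting of $A$ in a fixed order, followed by any $h$ distinct vertices of $S\setminus A$. There are at least $(r/2)^h$ such lists. Labelling vertices by their positions, each list induces a graph in $\cC_k$. Different lists induce different graphs, since each of the last $h$ vertices is identified by its neighbors in $A$. Hence $(r/2)^h\le(Ck)^{dk}$. Using $k/h\le1+1/\ln n$ and $k\le n$, we conclude that
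\[
 r\le2(Ck)^d(Cn)^{d/\ln n}=O(k^d).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:intervals}
Let $M\in\{0,1\}^{V\times V}$. Suppose that there are $q$ linear orders of $V$ such that, for each $v$, the set $\{u:M_{uv}=1\}$ is a union of at most $\ell$ intervals in one of them. Then the restriction of $M$ to $P$ has $\gamma_2=O(\sqrt{q\ell}\log n)$.
\end{lemma}
\begin{proof}
Use one coordinate for each dyadic interval of each order. Let $x_u$ indicate the $O(q\log n)$ intervals that contain $u$. Partition $\{u:M_{uv}=1\}$ into $O(\ell\log n)$ dyadic intervals of one order, and let $y_v$ indicate them. Then $\ip{x_u}{y_v}=M_{uv}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Fix a nonempty $U\subseteq V$, and give a pair $u,u'$ the length $|(N(u)\triangle N(u'))\cap U|$. These lengths obey the triangle inequality. Starting from $S=V$, repeatedly take the pair $u,u'$ given by Lemma~\ref{lem:twins}, join $u$ to $u'$, and remove $u$ from $S$. The result is a spanning tree on $V$ of total length
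\[
 O(|U|\log^2n)\cdot\sum_{r=2}^nr^{-1/d}=O\big(|U|\,n^{1-1/d}\log^3n\big).
\]
Order $V$ by a preorder traversal of this tree. The total length of the consecutive pairs is at most twice the length of the tree. This total is also the sum, over $v\in U$, of the number of times that membership in $N(v)$ changes along the order. For at least half of the vertices $v\in U$, the set $N(v)$ is therefore a union of $\ell=O(n^{1-1/d}\log^3n)$ intervals.

Begin with $U=V$, remove these vertices from $U$, and repeat. After $q=O(\log n)$ repetitions $U$ is empty, and Lemma~\ref{lem:intervals} gives the theorem.
\end{proof}

Lemma~\ref{lem:intervals} also accounts for the other examples in the introduction. For real numbers $a_u$ and $c_v$, sorting by $a_u$ shows that the comparison pattern $\mathbf 1[a_u\le c_v]$ has $\gamma_2=O(\log n)$. A transitive tournament is such a pattern. An interval graph is the entrywise product of two of them, and a permutation graph is the exclusive or of two. Both therefore have $\Gamma=O(\log^2n)$.

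\section{Lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

The cryptographic assumption is used only through the following theorem.

\begin{theorem}[\cite{HILL99}]\label{thm:prg}
If there is a one-way function secure against polynomial-size circuits, then for every integer $a\ge2$ there is a family of maps $f_m:\{0,1\}^m\to\{0,1\}^{m^a}$ with the following property. Every family of circuits of size polynomial in $m$ distinguishes $f_m(\sigma)$, for uniform $\sigma$, from a uniform string with advantage $m^{-\omega(1)}$.
\end{theorem}

Fix $d$ and $\kappa$, and let $k_0=\lceil\max(2d+1,12/\kappa)\rceil$. For each sufficiently large $n$, let $m=m(n)=\lceil n^{\kappa/3}\rceil$, and let $p=p(n)$ be the largest power of $\frac12$ with
\[
 p\le\frac{n^{-1/d}}{2m^2}.
\]
Then $p=\Theta(n^{-1/d-2\kappa/3})$ and $m\le1/(4p)$.

Call a graph on $[k]$ \emph{dense} if it has at least $dk$ edges. For a graph $G$ on $[n]$, let $N_k(G)$ be the number of dense graphs on $[k]$ that are isomorphic to an induced subgraph of $G$. Call $G$ \emph{good} if
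\[
 N_k(G)<(k/m)^{dk}\qquad\text{for all }k_0\le k\le1/(4p).
\]

\begin{claim}\label{claim:good}
The random graph $G(n,p)$ is good with probability at least $1-n^{-2}$.
\end{claim}
\begin{proof}
Let $k_0\le k\le1/(4p)$. For $j\ge k$, the number of graphs on $[k]$ with $j$ edges is at most $(ek^2/(2j))^j\le(2k)^j$. Each of them appears in $G(n,p)$ with probability at most $n^kp^j$. Since $2kp\le\frac12$,
\[
 \E N_k\le n^k\sum_{j\ge dk}(2kp)^j\le2n^k(2kp)^{dk}\le2(k/m)^{dk}m^{-dk}.
\]
By Markov's inequality, the graph fails to be good with probability at most $\sum_{k\ge k_0}2m^{-k}\le4m^{-k_0}\le n^{-2}$.
\end{proof}

\paragraph{The class.}
Let $w$ be a binary string with one block of $\log_2(1/p)$ bits for each pair in $P$. Let $G_w$ be the graph of the pairs whose block is zero. For uniform $w$, this graph is distributed as $G(n,p)$. Apply Theorem~\ref{thm:prg} with $a=\lceil9/\kappa\rceil$, so that $m^a\ge n^3$, and let $f$ be $f_m$ truncated to the length of $w$.

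Pseudorandomness alone need not make $G_{f(\sigma)}$ good, because goodness may be hard to test. We therefore shift the generator. For each fixed seed $\sigma$ and a uniform string $z$, the graph $G_{f(\sigma)\oplus z}$ is distributed exactly as $G(n,p)$. By Claim~\ref{claim:good} and averaging, there is a string $z_n$ such that $G_{f(\sigma)\oplus z_n}$ is good for all but an $n^{-2}$ fraction of the seeds. Let $\cF_n$ be the set of these good graphs, and note that $|\cF_n|\le2^m$. Let $\cC$ consist of all graphs isomorphic to an induced subgraph of a member of $\bigcup_n\cF_n$. This class is hereditary.

\begin{claim}
The class $\cC$ has growth exponent $d$.
\end{claim}
\begin{proof}
It suffices to bound $|\cC_k|$ for $k\ge k_0$. Since $dk\le\binom k2$, the number of graphs on $[k]$ that are not dense is at most $(e\binom k2/(dk))^{dk}\le(2k)^{dk}$.

To count the dense members of $\cC_k$, consider $G\in\cF_n$. If $k\le m(n)$, goodness gives $N_k(G)<1$, so $G$ contributes nothing. The remaining values of $n$ have $m(n)<k$. There are at most $k^{3/\kappa}$ of them, and each has $|\cF_n|\le2^k$. For such an $n$, if $k\le1/(4p)$ then goodness gives $N_k(G)\le k^{dk}$. If $k>1/(4p)$, then $N_k(G)\le n^k\le p^{-dk}\le(4k)^{dk}$. Altogether,
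\[
 |\cC_k|\le(2k)^{dk}+k^{3/\kappa}\,2^k\,(4k)^{dk}\le(Ck)^{dk}
\]
for a suitable constant $C$.
\end{proof}

\begin{claim}\label{claim:random}
Let $\cA$ be $(1,0.1)$-DP and let $G\sim G(n,p)$. For every pair, $\cA(G)$ and $G$ differ on that pair with probability at least $0.9p$.
\end{claim}
\begin{proof}
Condition on all the other pairs of $G$. Let $q_1$ and $q_0$ be the probabilities that the output contains the pair when $G$ does and does not contain it. Privacy gives $q_1\le eq_0+0.1$. Since $p\le\frac14$, we have $1-p\ge ep$, so the probability of an error is
\[
 p(1-q_1)+(1-p)q_0\ge p(1-q_1+eq_0)\ge0.9p.\qedhere
\]
\end{proof}

We can now finish the proof. Let $\cA$ be a polynomial-time $(1,0.1)$-DP algorithm. Consider the test that, given $w$, runs $\cA$ on $G_{w\oplus z_n}$, picks a uniformly random pair, and accepts if the output is wrong on that pair. By Claim~\ref{claim:random}, it accepts a uniform $w$ with probability at least $0.9p$.

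With $z_n$ hardwired, the test is a distribution over circuits of size polynomial in $m$. For all large $n$ it therefore accepts $w=f(\sigma)$ with probability at least $0.9p-n^{-2}$. The seeds whose graph is not good account for at most $n^{-2}$ of this probability. Hence some $G\in\cF_n\subseteq\cC_n$ satisfies
\[
 \E\dist(G,\cA(G))\ge(0.9p-2n^{-2})\binom n2=\Omega\big(n^{2-1/d-2\kappa/3}\big),
\]
which exceeds $n^{2-1/d-\kappa}$ for large $n$.\qed

\subsection{Optimality of Theorem~\ref{thm:gamma}}

The next bound holds regardless of running time. It adapts the argument of~\cite{CFL22}, replacing their random matching by a random bipartite graph with repeated columns.

\begin{theorem}\label{thm:it}
Let $\eps\le1$ and $\delta\le\eps/10$, and let $1\le r\le\eps n/2$ be an integer. There is a distribution over graphs $G$ with $\Gamma(G)\le3\sqrt r$ and at most $nr/\eps$ edges on which the output $\hG$ of any $(\eps,\delta)$-DP algorithm satisfies
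\[
 \E\dist(G,\hG)=\Omega(nr/\eps)\qquad\text{and}\qquad\E\|G-\hG\|_*=\Omega(n\sqrt r/\eps).
\]
\end{theorem}

With $H=G$, this matches the last terms of~\eqref{eq:cut} and, for $\eta=1$, of~\eqref{eq:edit}. With $H$ empty, it matches the first term of~\eqref{eq:cut}.

\begin{proof}
Let $k=\lfloor1/\eps\rfloor$. Call the first $\lfloor n/2\rfloor$ vertices \emph{left}, and form $r$ disjoint groups of size $k$ among the others. For each left vertex and each group, toss a fair coin to decide whether all or none of the $k$ edges between them are present. There are no other edges.

Let $x_u\in\{0,1\}^r$ list the coins of the left vertex $u$, and let $y_v$ be the basis vector of the group of $v$. Set all the remaining vectors to zero. This factorization shows that $\gamma_2(G)\le\sqrt r$, and hence $\Gamma(G)\le3\sqrt r$.

Fix one of the $\lfloor n/2\rfloor rk$ potential edges, and condition on all coins except its own. The two possible inputs are at distance $k$. With $q_0$ and $q_1$ as in Claim~\ref{claim:random}, Fact~\ref{fact:dp} gives $q_1\le eq_0+e/10$. The output is thus wrong on this pair with probability
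\[
 \frac{1-q_1+q_0}2\ge\frac{1-q_1+eq_0}{2e}\ge\frac{1-e/10}{2e}.
\]
Summing over the pairs proves the first bound. The second follows because $\dist(G,\hG)=\ip{G-\hG}{2G-\mathbf 1}\le\Gamma(G)\|G-\hG\|_*$.
\end{proof}

\end{document}
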